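\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\upl}{^{(l)}}
\newcommand{\upk}{^{(k)}}
\newcommand{\upm}{^{(m)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\bf A Short Proof of Consistency of Sparse Subspace Clustering in the Diverse Multiplex Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper revisits the theorem of Noroozi and Pensky (2022) that Sparse Subspace Clustering (SSC) exactly recovers the groups of layers in a DIverse MultiPLEx (DIMPLE) network. Its core is the Self-Expressiveness Property: the LASSO never links layers of different groups. We derive this property from a single estimate for a quadratic form in the community labels. The proof needs no angles between subspaces and no bound on the LASSO coefficients, and it removes one of the five original assumptions. For $K\ge3$ communities it gives the original self-expressiveness theorem in a stronger form. We also show that this theorem is false as printed for $K=2$, and that the original rule for merging connected components can fail. Exact recovery is proved after correcting these points.
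\end{abstract}

\section{Introduction}
\label{sec:intro}

A multiplex network is a family of graphs, called layers, on one set of nodes. In the DIMPLE model of Pensky and Wang \cite{PW}, every layer is a Stochastic Block Model, and the layers fall into unknown groups. Two layers of one group share their communities but may have unrelated connection probabilities. The first task is to find the groups, since only then can the layers be pooled.

Noroozi and Pensky \cite{NP} approach this task by SSC \cite{EV}. They regress each centered and denoised layer on the other layers by the LASSO. Their Theorem~1 asserts that the regression uses only layers of the correct group, which is the Self-Expressiveness Property (SEP). Their Theorem~2 deduces that, after a merging step, all layers are classified correctly with high probability.

In the present paper we give a shorter route to these conclusions. Regress a layer on the layers of its own group only. The residual has norm at most one, because the zero vector is a competitor in the LASSO. It is also independent of the community labels of every other group. Any centered matrix with these two properties is nearly orthogonal to all layers of the other groups. Consequently, those layers cannot improve the fit, and the SEP follows. Applied to a layer in place of its residual, the same estimate separates the groups in the merging step.

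The two theorems of \cite{NP} cannot be proved word for word, since both admit counterexamples (Proposition~\ref{prop:examples}). What we prove is the following.
\begin{itemize}
\item Theorem~1 of \cite{NP} holds for all $K\ge3$, with fewer assumptions, a wider range of the tuning parameter and a smaller failure probability. For $K=2$ it holds provided that centering does not erase the signal.
\item In the same generality, Theorem~2 of \cite{NP} holds if the merging step uses averages and is computed from the squared adjacency matrices. Squaring can be omitted if the block probability matrices are positive definite.
\end{itemize}

Section~\ref{sec:model} describes the model and the earlier work, and Section~\ref{sec:methods} the algorithms. The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:discussion}. Appendix~\ref{sec:proofs} contains the proofs. Its last subsection treats the counterexamples and is not needed for the theorems.

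\section{The DIMPLE model}
\label{sec:model}

\subsection{Review of the model}

There are $n$ nodes, $L$ layers, $M$ groups of layers, and $K\ge2$ communities in each group. The numbers $L,M,K$ may depend on $n$. Write $[N]=\{1,\dots,N\}$. The group labels $c(l)\in[M]$, $l\in[L]$, are i.i.d.\ with probabilities $\varpi_1,\dots,\varpi_M$. For each group $m$ and each node, a community label is drawn independently with probabilities $\pi_1,\dots,\pi_K$. The labels of group $m$ are recorded in a clustering matrix $Z\upm\in\{0,1\}^{n\times K}$, which has a single 1 in each row.

Layer $l$ has a symmetric block probability matrix $B\upl\in[0,1]^{K\times K}$, and the collection $(c,B^{(1)},\dots,B^{(L)})$ is independent of the community labels. Set
\[
P\upl=Z\upm B\upl (Z\upm)^T,\qquad m=c(l).
\]
One observes symmetric matrices $A\upl$ with zero diagonals. Given all of the above, their entries $A\upl_{ij}$, $i<j$, $l\in[L]$, are independent Bernoulli$(P\upl_{ij})$ variables. The goal is to find $c$ up to a permutation of $[M]$.

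\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ip{A}{B}=\Tr(A^TB)$. The all-ones vector is $\one$, and $H=I_n-n^{-1}\one\one^T$ is the centering projection. For a symmetric matrix $A$, the matrix $\Pi_r(A)$ retains the $r$ terms of its spectral decomposition with the largest absolute eigenvalues, ties being resolved by a fixed rule. Put
\[
\calY(A)=\frac{\Pi_{K-1}(HAH)}{\|\Pi_{K-1}(HAH)\|_F},\qquad 0/0=0 .
\]
We call a symmetric $R\in\RR^{n\times n}$ a \emph{test matrix} if $R\one=0$ and $\|R\|_F\le1$. Every $\calY(A)$ is a test matrix.

\subsection{Review of the existing results}

Statement numbers from \cite{NP} refer to its arXiv text, which is the only version discussed here. There, the SEP is obtained from Proposition~1 and Lemmas~2, 3, 4, 7 and~8. The angles between the subspaces of the groups are controlled by passing to surrogate bases with independent rows, applying the matrix Bernstein inequality, and passing back. A sparse representation assumption bounds the $\ell_1$ norm of the LASSO solution, and a perturbation argument combines the two bounds. Our proof omits these steps. It retains from \cite{NP} the standard estimates for the community sizes and for the error of the low-rank approximation.

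Using the residual of a restricted problem as a certificate is a known device. See Wainwright \cite{Wai} for the LASSO, and Soltanolkotabi and Cand\`es \cite{SC}, Soltanolkotabi, Elhamifar and Cand\`es \cite{SEC} and Wang and Xu \cite{WX} for SSC. These analyses of SSC also exploit independence of the certificate from the other clusters. However, they require either uniformly distributed points or a lower bound on an inradius, and neither is assumed in \cite{NP}. Our observation is that the community labels supply enough randomness, and that the trivial bound on the norm of the residual then suffices.

Pensky \cite{P24a,P24b,P25} has since obtained perfect clustering of layers in more general models by semidefinite, spectral and tensor methods. Those results concern other algorithms and do not give the SEP. Squaring adjacency matrices to remove negative eigenvalues is an idea of Bhattacharyya and Chatterjee \cite{BC} and Lei and Lin \cite{LL}; it is used for community detection in \cite{PW,NP}.

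\section{Between-Layer Clustering Procedure}
\label{sec:methods}

\subsection{Finding the matrix of weights}

Let $Y\upl=\calY(A\upl)$ and $X\upl=\calY(P\upl)$. After vectorization, these are the data points of \cite{NP} and their noiseless versions. For $\lambda>0$, column $l$ of the weight matrix $\wh W\in\RR^{L\times L}$ is any minimizer of
\begin{equation}\label{eq:lasso}
F_l(w)=\Big\|Y\upl-\sum_{k}w_kY\upk\Big\|_F^2+2\lambda\|w\|_1,\qquad w\in\RR^L,\quad w_l=0 .
\end{equation}
This is Algorithm~3 of \cite{NP}, unchanged. The matrix $\wh W$ has the SEP if $\wh W_{kl}=0$ whenever $c(k)\ne c(l)$.

\subsection{Between-layer clustering}

Even under the SEP, the graph of weights may split a group into several connected components \cite{NH,WWS}. Algorithm~\ref{alg:merge} reunites them by comparing matrices $S\upl$ attached to the layers. Rows are clustered by exact or $(1+\epsilon)$-approximate $k$-means.

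\begin{algorithm}[ht]
\caption{\ The between-layer clustering}
\label{alg:merge}
\begin{flushleft}
{\bf Input:} $\wh W$; matrices $S\upl$, $l\in[L]$; the number of groups $M$; a threshold $T>0$.\\
{\bf Output:} A clustering function $\hat c:[L]\to[M]$.\\
{\bf Steps:}\\
{\bf 1:} Find the connected components $\calC_1,\dots,\calC_{\wt M}$ of the graph on $[L]$ with edge weights $|\wh W_{kl}|+|\wh W_{lk}|$.\\
{\bf 2:} If $\wt M\le M$, return the spectral clustering based on the Laplacian of this graph. For $\wt M=M$, this is the partition into components.\\
{\bf 3:} Otherwise, define $\wh G\in\{0,1\}^{\wt M\times\wt M}$ by setting $\wh G_{ab}=1$ if and only if the average of $|\ip{S\upl}{S\upk}|$ over $l\in\calC_a$, $k\in\calC_b$ exceeds $T$.\\
{\bf 4:} Split the rows of the matrix of $M$ leading singular vectors of $\wh G$ into $M$ clusters. Give each layer the label of its component.
\end{flushleft}
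\end{algorithm}

Algorithm~4 of \cite{NP} takes $S\upl=Y\upl$. In Step~3 it divides the sum by $(|\calC_a||\calC_b|)^{1/2}$ rather than by $|\calC_a||\calC_b|$, although the proof in \cite{NP} treats the result as an average. We call this the \emph{original normalization}.

\section{Theoretical guarantees}
\label{sec:theory}

\subsection{Assumptions}

The assumptions of \cite{NP} are listed below. All constants are positive.

\medskip
\noindent{\bf A1.} $B\upl=\rho_nB_0\upl$, where $\underline C\le\|B_0\upl\|\le\bar C$ for all $l$.

\smallskip
\noindent{\bf A2.} $\sigma_{\min}(B_0\upl)\ge C_{\sigma,0}\,\sigma_{\max}(B_0\upl)$ for all $l$, where $\sigma$ denotes singular values.

\smallskip
\noindent{\bf A3.} $n\rho_n\ge C_\rho\log n$.

\smallskip
\noindent{\bf A4.} $\underline c_\varpi\le M\varpi_m\le\bar c_\varpi$ and $\underline c_\pi\le K\pi_a\le\bar c_\pi$ for all $m\in[M]$, $a\in[K]$.

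\smallskip
\noindent{\bf A5.} Each $X\upl$ is a linear combination of the other $X\upk$ of its group, with coefficients of $\ell_1$ norm at most $\aleph_{w,K}$.

\medskip
We take $\rho_n\le1$, which costs nothing. Indeed, each $B=B\upl$ satisfies $C_{\sigma,0}^2K\|B\|^2\le\|B\|_F^2\le\one^TB\one\le K\|B\|$, so $\rho_n$ is bounded and can be rescaled by a constant. Assumption {\bf A5} is a property of the realized labels; it fails, for instance, if a group has just one layer. We use it only to show that the weights are nonzero.

We add one assumption, which is void for $K\ge3$.

\medskip
\noindent{\bf A0.} If $K=2$, then $|B\upl_{11}-2B\upl_{12}+B\upl_{22}|\ge c_0\rho_n$ for all $l$ and a constant $c_0>0$.

\medskip\noindent
For positive definite $B\upl$, it follows from {\bf A1} and {\bf A2}. As in \cite{NP}, we fix $t>0$ such that
\begin{equation}\label{eq:tcond}
t<\min\left(\frac{\underline c_\varpi^2\,L}{2M^2\log L},\ \frac{\underline c_\pi^2\,n}{2K^2\log n}\right).
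\end{equation}

\subsection{Between-layer clustering precision guarantees}

\begin{theorem}\label{th:sep}
Assume {\bf A0}--{\bf A4} and \eqref{eq:tcond}. There is a constant $C_t$, determined by $t$ and the constants in these assumptions, with the following property. If $n$ is large enough and
\begin{equation}\label{eq:delta}
\lambda>2\delta,\qquad \delta=C_t\,K\,(n\rho_n)^{-1/2},
\end{equation}
then, on an event of probability at least $1-(L+3KM)n^{-t}$, every solution $\wh W$ of \eqref{eq:lasso} has the SEP. On this event, if also {\bf A5} holds and $\lambda\le(4\aleph_{w,K})^{-1}$, then no column of $\wh W$ vanishes.
\end{theorem}

Theorem~1 of \cite{NP} assumes {\bf A1}--{\bf A5}, \eqref{eq:tcond}, $\lambda\le(4\aleph_{w,K})^{-1}$ and $\delta\,\aleph_{w,K}/\lambda\to0$. It bounds the failure probability by
\begin{equation}\label{eq:NPbound}
2L^{-t}+Ln^{-t}+2KM(M+2)n^{-t}.
\end{equation}
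Since $\aleph_{w,K}\ge1$, those conditions imply \eqref{eq:delta} for large $n$. Hence Theorem~\ref{th:sep} contains that statement whenever {\bf A0} holds, and in particular for all $K\ge3$.

\begin{theorem}\label{th:exact}
Assume {\bf A0}--{\bf A4}, \eqref{eq:tcond} and \eqref{eq:delta}, and let the threshold satisfy
\begin{equation}\label{eq:T}
T\to0,\qquad \frac{K}{T\sqrt{n\rho_n}}\to0\qquad (n\to\infty).
\end{equation}
For $n$ large enough, there is an event of probability at least $1-2L^{-t}-(L+4KM)n^{-t}$ on which Algorithm~\ref{alg:merge} returns $c$, up to a permutation of labels, in each of the following cases:
\begin{enumerate}
\item[(a)] $S\upl=Y\upl$, and $|\ip{X\upl}{X\upk}|\ge2T$ whenever $c(l)=c(k)$;
\item[(b)] $S\upl=Y\upl$, and all $B\upl$ are positive definite;
\item[(c)] $S\upl=\calY\big((A\upl)^2\big)$, with no further condition.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:T} is part of the threshold condition in Theorem~2 of \cite{NP}, and the failure probability is smaller than \eqref{eq:NPbound}. Case (a) includes the mixture model in which $B\upl$ depends on $c(l)$ only.

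\begin{remark}\label{rem:variants}
(i) The original normalization multiplies each average by a factor between $1$ and $L$. The proof shows that Theorem~\ref{th:exact} remains valid for it if $L\delta/T\to0$, for instance if $L$ is bounded.

(ii) In case (c), Assumption {\bf A0} enters only through the SEP. For $\lambda>1$ one has $\wh W=0$, and the SEP is trivial. With this choice, exact recovery holds for all $K\ge2$ without {\bf A0} or {\bf A5}. The method then reduces to thresholding inner products, in the spirit of \cite{HB}.
\end{remark}

\subsection{Necessity of the corrections}

The proof of Lemma~3 in \cite{NP}, on which its Lemma~5 also rests, uses the inequality $|v^T(B_1\otimes B_2)v|\ge\sigma_{\min}(B_1)\sigma_{\min}(B_2)\|v\|^2$. This is true for definite matrices, but {\bf A2} allows indefinite ones. The next statement shows that this gap, and the normalization, affect the theorems themselves.

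\begin{proposition}\label{prop:examples}
There are networks and parameters $\lambda,T$ that satisfy {\bf A1}--{\bf A4}, \eqref{eq:tcond} and the tuning conditions of \cite{NP} with $\aleph_{w,K}=1$, and for which the following hold when $n$ is large.
\begin{enumerate}
\item[(a)] $K=2$, $L=n$, and $t$ is arbitrary. With probability at least $n^{-C_*}$, where $C_*$ does not depend on $t$, Assumption {\bf A5} holds and no solution of \eqref{eq:lasso} has the SEP.
\item[(b)] $K=3$, $L=100$, $t=1$. With probability at least $0.49$, Assumption {\bf A5} holds and Algorithm~\ref{alg:merge} with $S\upl=Y\upl$ errs. This is so under either normalization.
\item[(c)] $K=2$, $L=n^2$, $t=3$, and all $B\upl=I_2$. For a suitable choice of minimizers in \eqref{eq:lasso}, with probability at least $0.49$, Assumption {\bf A5} holds and Algorithm~\ref{alg:merge} with $S\upl=Y\upl$ and the original normalization errs.
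\end{enumerate}
\end{proposition}

In these three cases, \eqref{eq:NPbound} equals $O(n^{1-t})$, $0.02+o(1)$ and $o(1)$, respectively. Thus (a) contradicts Theorem~1 of \cite{NP}, while (b) and (c) contradict its Theorem~2.

\section{Discussion}
\label{sec:discussion}

In the DIMPLE model, the SEP comes from independence between the groups and does not depend on how the layers are arranged within a group. This is why {\bf A5}, and all the estimates built on it, can be dropped. The arrangement within a group matters for merging, because two layers with the same communities can be nearly orthogonal. Squaring rules this out.

We have not revisited the within-layer error bound in Theorem~3 of \cite{NP}. Its proof uses SSC only through the event $\hat c=c$, which Theorem~\ref{th:exact} supplies.

\appendix

\section{Proofs}
\label{sec:proofs}

Write $\rho=\rho_n$. Apart from Hoeffding's inequality and textbook linear algebra, the two theorems use the following general results.

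\medskip\noindent
{\bf Hanson--Wright inequality} \cite[Theorem~1.1]{RV}. There is an absolute constant $c_1>0$ such that, for a vector $\xi$ with independent centered coordinates in $[-1,1]$, a fixed matrix $R$ and $x>0$,
\[
\PP\big(|\xi^TR\xi-\EE\,\xi^TR\xi|>x\big)\le2\exp\big\{-c_1\min\big(x^2/\|R\|_F^2,\ x/\|R\|\big)\big\}.
\]

\noindent
{\bf Spectral norm bound} \cite[Theorem~5.2]{LR}. Let $A$ be the adjacency matrix of a graph on $n$ nodes with independent edges of probabilities at most $d/n$, where $d\ge c_2\log n$ and $c_2>0$. For every $t>0$, one has $\|A-\EE A\|\le C(t,c_2)\sqrt d$ with probability at least $1-n^{-t}$.

\subsection{Near-orthogonality of a layer to an independent test matrix}

\begin{lemma}\label{lem:labels}
Let $K\le n$, let $Z$ be distributed as $Z\upm$, and let $R$ be a test matrix independent of $Z$. With probability at least $1-2K\exp(-c_1\sqrt{n/K})$,
\begin{equation}\label{eq:test}
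|\ip{R}{ZBZ^T}|\le2\sqrt{nK}\,\|B\|\qquad\text{for all } B\in\RR^{K\times K}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $R$, and let $R=\sum_i\gamma_iv_iv_i^T$ be its spectral decomposition. Then $\bar R=\sum_i|\gamma_i|v_iv_i^T$ is a test matrix, so $\Tr\bar R\le\sqrt n$. Let $\xi_a=Z(:,a)-\pi_a\one$ be the centered columns of $Z$. Since $\bar R\one=0$,
\[
|\ip{R}{ZBZ^T}|\le\|B\|\sum_i|\gamma_i|\,\|Z^Tv_i\|^2=\|B\|\sum_{a=1}^K\xi_a^T\bar R\,\xi_a .
\]
The $a$-th summand has mean $\pi_a(1-\pi_a)\Tr\bar R\le\pi_a\sqrt n$. By the Hanson--Wright inequality, it exceeds its mean by more than $\sqrt{n/K}$ with probability at most $2\exp(-c_1\sqrt{n/K})$. If no summand does so, the sum is at most $\sqrt n+\sqrt{nK}$.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:layer}
Let $\kappa\ge1$. Let $Z$ be a clustering matrix with column sums $n_a\in[n/(\kappa K),\kappa n/K]$. Let $B$ be symmetric with singular values in $[\rho/\kappa,\kappa\rho]$ and, if $K=2$, with $|B_{11}-2B_{12}+B_{22}|\ge\rho/\kappa$. Let $P=ZBZ^T$, and let $A$ be symmetric with $\|A-P\|\le\kappa\sqrt{n\rho}$. Then, for $\delta_\kappa=17\kappa^3K/\sqrt{n\rho}$ and every test matrix $R$ satisfying \eqref{eq:test},
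\[
\|\calY(P)\|_F=1,\qquad \|\calY(A)-\calY(P)\|_F\le\delta_\kappa,\qquad |\ip{R}{\calY(A)}|\le2\delta_\kappa .
\]
\end{lemma}

\begin{proof}
Let $V$ be the range of $Z$, and put $D=Z^TZ$ and $\sigma=n\rho/(\kappa^2K)$. The eigenvalues of $P$ on $V$ are those of $D^{1/2}BD^{1/2}$, so their moduli lie in $[\sigma,\kappa^4\sigma]$. Since $\one\in V$, the matrix $Q=HPH$ is the compression of $P$ to the hyperplane $V\cap\one^\perp$ of $V$, extended by zero. In particular, its rank is at most $K-1$.

By Cauchy interlacing, at most one of the $K-1$ eigenvalues of the compression lies in $(-\sigma,\sigma)$. Thus $\|Q\|_F\ge\sqrt{K-2}\,\sigma$. If $K=2$, then
\begin{equation}\label{eq:K2}
Q=(B_{11}-2B_{12}+B_{22})\,hh^T,\qquad h=HZ(:,1),\qquad\|h\|^2=n_1n_2/n,
\end{equation}
and $n_1n_2/n\ge n/(4\kappa)$ gives $\|Q\|_F\ge\sigma/2$. Hence $\|Q\|_F\ge\sqrt K\sigma/3$ for all $K\ge2$.

The matrix $\wh Q=\Pi_{K-1}(HAH)$ is at least as close to $HAH$ in spectral norm as $Q$ is. So $\|\wh Q-Q\|\le2\|A-P\|$, and $\wh Q-Q$ has rank at most $2K$. Therefore
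\[
\|\calY(A)-\calY(P)\|_F\le\frac{2\|\wh Q-Q\|_F}{\|Q\|_F}\le\frac{12\sqrt2\,\kappa\sqrt{n\rho}}{\sigma}\le\delta_\kappa .
\]
Finally, $HRH=R$, so \eqref{eq:test} gives $|\ip{R}{\calY(P)}|=|\ip{R}{P}|/\|Q\|_F\le6\kappa^3K/\sqrt n\le\delta_\kappa$. Adding the last two bounds proves the third claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sep}}
\label{sec:proof1}

We may assume $L\le n^t$, since otherwise the claim is empty. By \eqref{eq:tcond}, $K\le\sqrt n$ for large $n$. Condition on $c$ and on the matrices $B\upl$.

For each $l$, let $u=u\upl$ minimize $F_l$ among the vectors supported on $\{k\ne l: c(k)=c(l)\}$, and put
\[
R\upl=Y\upl-\sum_ku_kY\upk .
\]
By strict convexity of the squared norm, $R\upl$ does not depend on the choice of $u$. It is a function of the layers of group $c(l)$, and so it is independent of $Z\upm$ for $m\ne c(l)$. It is a test matrix, because $\|R\upl\|_F^2\le F_l(u)\le F_l(0)\le1$.

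For a large enough constant $\kappa$, all $B\upl$ satisfy the conditions of Lemma~\ref{lem:layer} by {\bf A0}--{\bf A2}, and the following events have the stated failure probabilities.
\begin{itemize}
\item[(E1)] All community sizes lie in $[n/(\kappa K),\kappa n/K]$. By Hoeffding's inequality and \eqref{eq:tcond}, a size deviates from its mean by more than $\underline c_\pi n/(2K)$ with probability at most $2n^{-t}$. So (E1) fails with probability at most $2KMn^{-t}$.
\item[(E2)] $\|A\upl-P\upl\|\le\kappa\sqrt{n\rho}$ for all $l$. Given the labels, apply the spectral norm bound with $d=\bar Cn\rho$, and note that the diagonal of $P\upl$ has norm at most $\bar C\rho$. So (E2) fails with probability at most $Ln^{-t}$.
\item[(E3)] Inequality \eqref{eq:test} holds for all pairs $(R\upl,Z\upm)$ with $m\ne c(l)$. By Lemma~\ref{lem:labels}, this fails with probability at most $2KML\exp(-c_1n^{1/4})\le KMn^{-t}$ for large $n$.
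\end{itemize}
Set $C_t=17\kappa^3$, so that $\delta=\delta_\kappa$, and suppose that (E1)--(E3) hold. By Lemma~\ref{lem:layer},
\begin{equation}\label{eq:out}
|\ip{R\upl}{Y\upk}|\le2\delta<\lambda\qquad\text{if } c(k)\ne c(l).
\end{equation}
For the other $k\ne l$, optimality of $u$ gives $|\ip{R\upl}{Y\upk}|\le\lambda$ and $u_k\ip{R\upl}{Y\upk}=\lambda|u_k|$. Expand the square in \eqref{eq:lasso} around $u$ and drop the quadratic term. For every $w$ with $w_l=0$, this yields
\begin{equation}\label{eq:cert}
F_l(w)\ge F_l(u)+2\sum_{k\ne l}\Big(\lambda|w_k|-w_k\ip{R\upl}{Y\upk}\Big).
\end{equation}
All summands are nonnegative. By \eqref{eq:out}, the $k$-th one is positive if $c(k)\ne c(l)$ and $w_k\ne0$. Such a $w$ is therefore not a minimizer, which proves the SEP.

Now let {\bf A5} hold and $\lambda\le(4\aleph_{w,K})^{-1}$. Then $1=\ip{X\upl}{X\upl}\le\aleph_{w,K}\max_{k\ne l}|\ip{X\upl}{X\upk}|$. By Lemma~\ref{lem:layer}, some $k\ne l$ has $|\ip{Y\upl}{Y\upk}|\ge4\lambda-2\delta>\lambda$. Hence $w=0$ is not a minimizer. \qed

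\subsection{Proof of Theorem~\ref{th:exact}}

We may assume $L\le n^t$ and $L^{-t}<1/2$. By \eqref{eq:tcond} and $\underline c_\varpi\le1$, some group is empty with probability at most $M\exp(-\underline c_\varpi L/M)\le ML^{-2Mt}\le L^{-t}$. Discard this event. Assume (E1)--(E3), and also (E3) with each of the two choices of $S\upl$ in place of $R\upl$. Since $S\upl$ is a test matrix determined by $A\upl$, this costs at most another $KMn^{-t}$. We claim that, for large $n$,
\begin{equation}\label{eq:gap}
|\ip{S\upl}{S\upk}|>T\ \text{ if } c(l)=c(k),\qquad
|\ip{S\upl}{S\upk}|=O(\delta)<T\ \text{ otherwise}.
\end{equation}

\emph{Case (a).} By Lemma~\ref{lem:layer}, the left side is at least $2T-2\delta$ within a group and at most $2\delta$ between groups. Since $\delta=o(T)$, the claim follows.

\emph{Case (b).} Let $B$ in Lemma~\ref{lem:layer} be positive definite, and let $\Pi$ be the projection onto $V\cap\one^\perp$. Then $\sigma\Pi\preceq Q\preceq\kappa^4\sigma\Pi$, so $\calY(P)\succeq\kappa^{-4}(K-1)^{-1/2}\,\Pi$. Layers of one group share $\Pi$. For them, $\ip{X\upl}{X\upk}\ge\kappa^{-8}\ge2T$, and case (a) applies.

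\emph{Case (c).} Put $s=n\rho/K$, so that $\sqrt{n\rho}\le s$ for large $n$ by \eqref{eq:T}. Dropping the indices, we have $S=\calY(A^2/s)$ and $P^2/s=Z(BDB/s)Z^T$. The matrix $BDB/s$ is positive definite with eigenvalues in $[\rho/\kappa^3,\kappa^3\rho]$; this also implies the condition of Lemma~\ref{lem:layer} for $K=2$. Moreover,
\[
\|A^2/s-P^2/s\|\le\big(2\|P\|+\|A-P\|\big)\|A-P\|/s\le3\kappa^3\sqrt{n\rho}.
\]
So Lemma~\ref{lem:layer} applies to $A^2/s$ with $3\kappa^3$ in place of $\kappa$, and the argument of case (b) gives \eqref{eq:gap}. The dependence of $BDB$ on $Z$ is harmless, because \eqref{eq:test} is uniform in the block matrix.

\smallskip
By the SEP, each component lies within one group, so $\wt M\ge M$. If $\wt M=M$, the components are the groups. If $\wt M>M$, let $\Theta\in\{0,1\}^{\wt M\times M}$ assign the components to their groups. Averaging \eqref{eq:gap} gives $\wh G=\Theta\Theta^T$. The matrix of its $M$ leading singular vectors equals $\Theta$ times an invertible matrix. Its rows thus take exactly $M$ distinct values, one for each group, and Step~4 returns $c$. \qed

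\subsection{Proof of Proposition~\ref{prop:examples}}

In all three examples, $M=2$ and the distributions $\varpi$ and $\pi$ are uniform.

\medskip\noindent
{\bf Part (a).} Take $\rho=n^{-1}\log n$, $\lambda=0.1$, and
\[
B_0^{(1)}=B_0^{(2)}=\begin{pmatrix}1&2\\2&3+1/n\end{pmatrix},\qquad B_0\upk=I_2\quad(k\ge3).
\]
By \eqref{eq:K2}, on (E1) all layers of a group have the same $X\upl=hh^T/\|h\|^2$, whose entries are $O(1/n)$. So {\bf A5} holds with $\aleph_{w,K}=1$ if both groups have at least two layers.

For $l=1,2$, let $a_l$ be the first column of $A\upl$, and let $\Sigma_l=e_1a_l^T+a_le_1^T$ be the star of edges at node~1. Consider the event that $c(1)\ne c(2)$, that (E1) and {\bf A5} hold, and that
\[
\max_{k\ge3}\|Y\upk-X\upk\|_F\le\frac{C_1}{\sqrt{\log n}},\qquad
\max_{l=1,2}\|H(A\upl-\Sigma_l)H\|\le C_1\sqrt{\log n}.
\]
For a suitable absolute constant $C_1$, it has probability $1/2-o(1)$. Indeed, use (E2) with $t=2$. The first bound then follows from Lemma~\ref{lem:layer}. For the second, erasing the first row and column does not increase $\|A\upl-P\upl\|$ and changes $P\upl$ by $O(\rho\sqrt n)$ in norm, while $\|HP\upl H\|\le\rho$ by \eqref{eq:K2}.

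This event does not involve the two stars. Let $d=\lceil\gamma\log n\rceil$, where $\gamma$ is a large constant. Given everything else, the stars have $d$ leaves each, with no leaf in common, with probability at least
\[
\binom{n-1-d}{d}^2\rho^{2d}(1-4\rho)^{2n}\ge\Big(\frac{n\rho}{2d}\Big)^{2d}n^{-9}\ge n^{-C(\gamma)}.
\]
Suppose that this happens too. The nonzero eigenvalues of $\Sigma_l$ are $\pm\sqrt d$, with eigenvectors $(e_1\pm a_l/\sqrt d)/\sqrt2$. Also $\|H\Sigma_lH-\Sigma_l\|\le2\|\Sigma_l\one\|/\sqrt n=o(1)$, so $\|HA\upl H-\Sigma_l\|\le2C_1\sqrt{d/\gamma}$. Choose $\gamma$ large enough. By the Weyl and Davis--Kahan inequalities, $Y\upl$ is then within $0.01$ of $\pm v_lv_l^T$ in Frobenius norm, where $v_l$ is one of those two eigenvectors. Since $v_1^Tv_2=1/2$ and $\|v_1\|_1^2=O(d)$,
\[
|\ip{Y^{(1)}}{Y^{(2)}}|\ge0.23>\lambda,\qquad \max_{k\ge3}|\ip{Y^{(1)}}{Y\upk}|\le0.01+o(1)<\lambda .
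\]
The first inequality shows that $0$ does not minimize $F_1$. The second shows that $F_1(w)\ge F_1(0)$ whenever $w_2=0$. Every minimizer thus has $w_2\ne0$, although $c(1)\ne c(2)$.

\medskip\noindent
{\bf Parts (b) and (c).} Take $\rho=1$, $\lambda=1/4$ and $T=n^{-1/4}$. In (b), let $B\upl=I_3$ for odd $l$ and $B\upl=J$ for even $l$, where $J$ is the permutation matrix of a transposition. Components are numbered by their smallest elements. Any choice that we do not specify (of a minimizer, of singular vectors, or of a $k$-means solution) is made by an arbitrary fixed rule that depends only on the set of candidates.

Divide the layers into four \emph{classes} according to $c(l)$ and the parity of $l$. Except with probability less than $10^{-10}$, each class has at least two layers. The block matrices are binary, so the layers of a class coincide, and {\bf A5} holds with $\aleph_{w,K}=1$. Any $u\ge0$ of total mass $3/4$, supported on the other layers in the class of $l$, has residual $Y\upl/4$. It satisfies the optimality conditions of \eqref{eq:lasso}, and so minimizes $F_l$.

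In (b), layers of different classes have $\ip{Y\upl}{Y\upk}=O_P(n^{-1/2})$. For different groups, this follows from Lemmas~\ref{lem:labels} and~\ref{lem:layer}. For one group and different parities, put $H_3=I_3-\one\one^T/3$ and $N=Z^THZ=(n/3)H_3+O_P(\sqrt n)$. Since $\Tr(H_3J)=0$,
\[
\ip{HP\upl H}{HP\upk H}=\Tr(N^2J)=O_P(n^{3/2}).
\]
Both matrices have norms of order $n$, so Lemma~\ref{lem:layer} gives the assertion. Hence, with probability tending to one, \eqref{eq:cert} shows that the vectors $u$ above are the only minimizers. Moreover, as $L$ is fixed, under either normalization $\wh G_{ab}=1$ exactly when $\calC_a$ and $\calC_b$ lie in one class.

In (c), choose each $u$ uniform on the other layers of the class. The components are then the four classes, of sizes $(1+o_P(1))n^2/4$. Here $HA\upl H=2hh^T-H$, so $Y\upl=hh^T/\|h\|^2$. Within a group, $\ip{Y\upl}{Y\upk}=1$. Between the groups, it is the squared sample correlation of two independent sequences of $n$ fair coin tosses, so $n\ip{Y\upl}{Y\upk}$ converges in distribution to $\chi_1^2$. Under the original normalization, all quantities compared with $T$ tend to infinity in probability. Thus $\wh G$ is the all-ones matrix with probability tending to one.

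In both cases, outside an event of probability at most $10^{-10}+o(1)$, the output is a fixed function of the unlabeled partition into classes. Now exchange the two group labels on the even layers. This preserves that partition and the distribution of $c$, but reverses whether layers 1 and 2 are in the same group. A function of the partition is therefore correct with probability at most $1/2$. \qed

\begin{thebibliography}{99}

\bibitem{BC}
Bhattacharyya, S. and S. Chatterjee (2020). General community detection with optimal recovery conditions for multi-relational sparse networks with dependent layers. arXiv:2004.03480.

\bibitem{EV}
Elhamifar, E. and R. Vidal (2013). Sparse subspace clustering: Algorithm, theory, and applications. {\em IEEE Trans. Pattern Anal. Mach. Intell.} 35(11), 2765--2781.

\bibitem{HB}
Heckel, R. and H. B\"olcskei (2013). Robust subspace clustering via thresholding. arXiv:1307.4891.

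\bibitem{LL}
Lei, J. and K. Z. Lin (2021). Bias-adjusted spectral clustering in multi-layer stochastic block models. arXiv:2003.08222.

\bibitem{LR}
Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. {\em Ann. Statist.} 43(1), 215--237.

\bibitem{NH}
Nasihatkon, B. and R. Hartley (2011). Graph connectivity in sparse subspace clustering. In {\em CVPR 2011}, 2137--2144.

\bibitem{NP}
Noroozi, M. and M. Pensky (2022). Sparse subspace clustering in diverse multiplex network model. arXiv:2206.07602.

\bibitem{P24a}
Pensky, M. (2024). Signed diverse multiplex networks: Clustering and inference. arXiv:2402.10242.

\bibitem{P24b}
Pensky, M. (2024). Davis--Kahan theorem in the two-to-infinity norm and its application to perfect clustering. arXiv:2411.11728.

\bibitem{P25}
Pensky, M. (2025). Perfect clustering in extremely sparse multilayer networks with groupwise subspace structure. arXiv:2507.19423.

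\bibitem{PW}
Pensky, M. and Y. Wang (2021). Clustering of diverse multiplex networks. arXiv:2110.05308.

\bibitem{RV}
Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-gaussian concentration. {\em Electron. Commun. Probab.} 18(82), 1--9.

\bibitem{SC}
Soltanolkotabi, M. and E. J. Cand\`es (2012). A geometric analysis of subspace clustering with outliers. {\em Ann. Statist.} 40(4), 2195--2238.

\bibitem{SEC}
Soltanolkotabi, M., E. Elhamifar, and E. J. Cand\`es (2014). Robust subspace clustering. {\em Ann. Statist.} 42(2), 669--699.

\bibitem{Wai}
Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\em IEEE Trans. Inform. Theory} 55(5), 2183--2202.

\bibitem{WWS}
Wang, Y., Y.-X. Wang, and A. Singh (2016). Graph connectivity in noisy sparse subspace clustering. In {\em AISTATS 2016}, PMLR 51, 538--546.

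\bibitem{WX}
Wang, Y.-X. and H. Xu (2016). Noisy sparse subspace clustering. {\em J. Mach. Learn. Res.} 17(1), 320--360.

\end{thebibliography}

\end{document}
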